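# Optimizing for Dendritic Connectivity under Limited Dispersal: Approximation Schemes and Their Limits on Tree-Structured Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the trade-off between hydropower and river connectivity when each pair of locations is weighted by a nonincreasing function of its distance, called a dispersal kernel. The network is a tree and dams are impassable. Approximation schemes were known for constant and exponential kernels. We give a polynomial-time scheme for the Pareto frontier under every kernel. It loses no energy, a factor $1-\epsilon$ in connectivity, and a factor $1+\epsilon$ in the dispersal range. For regular heavy-tailed kernels, such as power laws, the loss in range can be removed. A second scheme treats any fixed number of arbitrary kernels as separate objectives, with additive error and no loss in range. Assuming FPT $\ne$ W[1], we prove that a fixed, efficiently computable kernel admits a fully polynomial scheme exactly when its Hankel rank is finite. Assuming the Exponential Time Hypothesis, the loss in range is unavoidable when sub-basins have their own energy quotas, which our first scheme allows.

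## 1 INTRODUCTION

Planning hydropower at the scale of a basin requires weighing energy against the fragmentation of the river network. A standard measure of fragmentation is the Dendritic Connectivity Index of Cote et al. [5]. Its potadromous version, $\mathrm{DCI}_P$, is the probability that two random locations are not separated by a dam. Shi et al. [16] adopted it to represent fish that travel tens to hundreds of kilometers. Building on [17], they gave a fully polynomial-time approximation scheme (FPTAS) for the Pareto frontier of energy and $\mathrm{DCI}_P$.

However, $\mathrm{DCI}_P$ contains no distances. A connection between reaches 3000 km apart counts as much as one between neighboring reaches. In a large basin, the index can therefore be dominated by journeys that these fish never make. Ecologists correct for this with a dispersal kernel, such as an inverse-quadratic decay [6], an exponential decay, or a sharp cutoff [4].

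Much less is known about optimizing the corrected indices. An exponential kernel factors over the edges of a path, so the FPTAS of Wu, Sheldon and Zilberstein [18] covers it. Related indices have been optimized by mixed integer programming (MIP), without polynomial time bounds [10, 11]. There are also algorithms for *minimizing* distance-weighted connectivity on trees [2], and polynomial-time approximation schemes (PTASs) for dense subgraphs of interval graphs [1, 14]. To our knowledge, no approximation scheme was known for dam placement under a power-law, Gaussian or cutoff kernel.

**Our Contributions:** As in [16], the network is a tree and dams are impassable.

1. We give a dynamic programming (DP) scheme for every nonincreasing kernel. It matches the energy of any plan and attains $1-\epsilon$ times the connectivity that this plan offers to a species whose range is shorter by a factor $1+\epsilon$. For inverse-quadratic and other power-law kernels it is an ordinary PTAS (Theorem 1).
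2. We give a scheme, based on the MIP of [16], for any fixed number of kernels as separate objectives. It does not alter the ranges, and its error is additive (Theorem 2).
3. Assuming FPT $\neq$ W[1], we determine which fixed, efficiently computable kernels admit an FPTAS. The continuous ones are exactly the exponential polynomials (Theorem 3). Thus the inverse-quadratic kernel has a PTAS and no FPTAS.
4. Theorem 1 allows energy quotas for sub-basins. With such quotas, we show that its loss in range is necessary under the Exponential Time Hypothesis (ETH) (Theorem 4).

**Preview of Results:** The DP of [16] summarizes a subtree by the amount of habitat connected to its root. Under a general kernel, the summary needs $\Theta(\log n)$ numbers, so a table of polynomial size can store each of them only to constant precision. Errors of that size would ordinarily compound along the tree. We avoid this by keeping, for every coarse summary, the plans that are best under every coarse vector of *prices* on habitat. In the analysis, the part of a price that lies on the grid is paid on the exact habitat, and the remainder is paid on the rounded habitat. Pruning preserves this mixed score almost exactly.

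The running times have large exponents. Our results concern approximability, and we report no experiments.

## 2 PROBLEM FORMULATION

We first define the index, and then put the input into a convenient form.

### 2.1 Formal Definition of $\mathrm{DCI}_f$

The network is a rooted tree $T$ with $n$ vertices. Vertex $v$ has habitat $c_v\ge0$, with total $L>0$. Edges have nonnegative lengths, which define a distance $d$. Some edges are dam sites, and site $e$ yields energy $h_e\ge 0$. All these numbers are rational.

A *plan* $\pi$ is a set of sites, with energy $H(\pi)=\sum_{e\in\pi}h_e$. Let $x_{uv}(\pi)$ be 1 if the path between $u$ and $v$ has no dam, and 0 otherwise. A *quota* at a node $a$ is a lower bound on the energy produced in its subtree $T_a$. Instances have no quotas unless we say so.

A *kernel* is a nonincreasing function $f:[0,\infty)\to[0,1]$ with $f(0)=1$. Summing over ordered pairs, including $u=v$, we define

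$$F_f(\pi)=\sum_{u,v}c_uc_v\,f(d(u,v))\,x_{uv}(\pi),\qquad \mathrm{DCI}_f(\pi)=\frac{F_f(\pi)}{F_f(\emptyset)}\times100 .$$

The kernel $f\equiv1$ gives $\mathrm{DCI}_P$. Keeping only the diagonal terms gives the lower bound in

$$L^2/n\le F_f(\pi)\le L^2. \tag{1}$$

We assume that $f$ can be evaluated at a rational point to $b$ bits in polynomial time. By (1), errors of size $\xi$ in its values change $F_f$ by a factor $1\pm n\xi$. In Sections 3 and 4 we may therefore replace the values we need by a nonincreasing table of nearby rationals, and treat them as exact.

We write $f_\epsilon(t)=f((1+\epsilon)t)$ for the kernel with shortened range. We call $f$ *$\alpha$-regular* if $f(yt)\ge y^{-\alpha}f(t)$ for all $y\ge1$ and $t\ge 0$. For instance, $1/(1+(t/r)^2)$ is 2-regular and $(1+t/r)^{-\alpha}$ is $\alpha$-regular.

Following [15], a PTAS for the Pareto frontier outputs a set of plans with the following property: for every plan $\sigma$, some $\pi$ in the set has $H(\pi)\ge(1-\epsilon)H(\sigma)$ and $F_f(\pi)\ge(1-\epsilon)F_f(\sigma)$. Its running time is polynomial for fixed $\epsilon$. An FPTAS is also polynomial in $1/\epsilon$.

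### 2.2 Encoding of the Network

Let $1/\epsilon$ be an integer, at least 10. We prove our guarantees with errors $O(\epsilon)$, which suffices after dividing $\epsilon$ by a constant.

Scale the habitats to have total $N=2n^2/\epsilon$, and round them down to integers. This lowers any $F_f(\pi)$ by at most $2nN=\epsilon N^2/n$, which by (1) is at most an $\epsilon$ fraction. Afterwards, for every kernel and plan,

$$F_f(\pi)\ge N^2/(2n)\ge 2n/\epsilon. \tag{2}$$

By adding edges of length zero that are not sites, we move all habitat to the leaves and give each internal node exactly two children. The tree then has fewer than $2n$ nodes. All our algorithms work on this form.

## 3 DP ALGORITHM

### 3.1 Rounding Scheme for the Kernel

We replace the kernel by a sum of cutoffs, each measured in its own integer metric. Let $\theta_k=(1+\epsilon)^{-k}$, and let $K=\Theta(\epsilon^{-1}\log N)$ be the least integer with $\theta_K\le\epsilon/n$. For $1\le k\le K$, put $w_k=\theta_k-\theta_{k+1}$. By telescoping, every $y\in[0,1]$ satisfies

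$$(1-\epsilon)y-\epsilon/n\le\sum_{k:\,\theta_k\le y}w_k\le y. \tag{3}$$

Let $\mathcal D$ consist of all numbers $d(u,v)$ and $(1+\epsilon)d(u,v)$. Choose rationals $0<r_1\le\dots\le r_K$ such that, for $t\in\mathcal D$, we have $f(t)\ge\theta_k$ exactly when $t\le r_k$. Let $\zeta_k$ be the power of two in $(\epsilon r_k/16,\epsilon r_k/8]$.

The *$k$-level* of a node $a$ is $\ell_k(a)=\lfloor d(\text{root},a)/\zeta_k\rfloor$. Let $d_k$ be the tree distance in which the length of an edge is the difference between the $k$-levels of its ends. This way of rounding depths is standard; see, e.g., [12]. Expressing distances through the lowest common ancestor gives $|\zeta_kd_k-d|<2\zeta_k$. Since $\zeta_{k+1}/\zeta_k$ is an integer, we also have

$$d_1\ge d_2\ge\dots\ge d_K. \tag{4}$$

Put $R_k=\lfloor r_k/\zeta_k\rfloor-2$, which is at most $R=16/\epsilon$. If $d_k(u,v)\le R_k$, then $d(u,v)\le r_k$. If $(1+\epsilon)d(u,v)\le r_k$, then $d(u,v)\le r_k-4\zeta_k$, and so $d_k(u,v)\le R_k$. Define

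$$\varphi(u,v)=\sum_k w_k\,\mathbf 1[d_k(u,v)\le R_k],$$

and let $F_\varphi$ be the objective with $\varphi(u,v)$ in place of $f(d(u,v))$. By (2) and (3), every plan satisfies

$$(1-3\epsilon)F_{f_\epsilon}(\pi)\le F_\varphi(\pi)\le F_f(\pi). \tag{5}$$

### 3.2 Applying the DP Algorithm to $\mathrm{DCI}_f$

A *partial plan* at $a$ is a set of sites in $T_a$. We record two things about a partial plan $\pi$.

- Its *value* $W(\pi)$ is the sum of $c_uc_v\varphi(u,v)$ over unordered pairs of distinct connected leaves of $T_a$. At the root, $F_\varphi$ equals $2W$ plus a nonnegative constant.
- Its *profile* $X(\pi)$ has, for each $k$ and each integer $i$, an entry $X_{k,i}(\pi)$. This is the habitat of the leaves of $T_a$ that are connected to $a$ and have $k$-level at most $i$.

The coordinates that matter at $a$ are

$$J_a=\{(k,i):\ \ell_k(a)\le i\le\ell_k(a)+R_k\}.$$

Throughout, $j$ stands for a pair $(k,i)$. For $j\in J_a$, let $\rho_a(j)=R_k-(i-\ell_k(a))$ be the range left on reaching $a$ from level $i$. The *partner* of $j$ at $a$ is $\bar\jmath=(k,\bar\imath)\in J_a$, where $\bar\imath=\ell_k(a)+\rho_a(j)$.

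**Combination Step:** Let $\pi$ combine partial plans $\pi_1,\pi_2$ at the children of $a$. Its profile is the sum of the profiles of the children that are not cut off by a dam. Its value is $W(\pi_1)+W(\pi_2)$, plus the cross term $\langle MX(\pi_1),X(\pi_2)\rangle$ if neither child is cut off. Here the inner product is over $J_a$, and

$$(MY)_j=w_k\,(Y_{k,\bar\imath}-Y_{k,\bar\imath-1}),\qquad\text{with } Y_{k,\ell_k(a)-1}=0 .$$

The operator $M$ is symmetric, because the coefficient of $Y_{k,i}Y'_{k,i'}$ in $\langle MY,Y'\rangle$ depends only on $k$ and $i+i'$. If $Y\ge0$ is nondecreasing in $i$, then

$$0\le(MY)_j\le w_kY_{\bar\jmath}. \tag{6}$$

**Pruning Step:** Let $\eta=\epsilon/(R+1)^2$, $\delta=\eta^2$ and $\gamma=1/(1+\delta)$. Obtain $\tilde X(\pi)$ by rounding each nonzero entry of $X(\pi)$ down to a power of $1+\delta$. Thus $\gamma X\le\tilde X\le X$. The *cell* of $\pi$ is the restriction of $\tilde X(\pi)$ to $J_a$.

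A *scale table* is an array $\beta_{k,\rho}$, with $1\le k\le K$ and $0\le\rho\le R$, that is nondecreasing in $k$. Its entries are zero or powers of two between $1$ and $N$. The *price set* $\Gamma_a$ consists of all vectors $p$ on $J_a$ of the form

$$p_j=m_j\,\delta\, w_k\,\beta_{k,\rho_a(j)},$$

where $\beta$ is a scale table and the $m_j$ are integers between $0$ and $2/\delta$.

---

**Algorithm 1:** compute the list $\mathcal L_a$ of partial plans at node $a$.

1. If $a$ is a leaf, return the empty plan.
2. Compute the lists of the two children. Combine them in all ways, with all possible decisions on the two edges.
3. Discard the candidates that violate a quota at $a$.
4. For each $p\in\Gamma_a$, group the candidates by their cell and by the integer $\lfloor W(\pi)+\langle p,X(\pi)\rangle\rfloor$. Mark one candidate of largest energy in each group.
5. Return all marked candidates.

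---

**LEMMA 1.** *Algorithm 1 runs in time $N^{O(\epsilon^{-2}\log(1/\epsilon))}$.*

**PROOF.** By (4), for each $s\in\{0,\dots,R\}$ the sequence $k\mapsto\tilde X_{k,\ell_k(a)+s}(\pi)$ is nondecreasing. Its entries come from a set of $Q=O(K/\delta)$ values. There are at most $\binom{K+Q}{K}=(1/\delta)^{O(K)}$ such sequences, and hence at most $(1/\delta)^{O(KR)}$ cells. The same bound holds for the scale tables and for the vectors $(m_j)$. The integer in line 4 is $O(RN^2)$. Finally, $(1/\delta)^{O(KR)}=N^{O(\epsilon^{-2}\log(1/\epsilon))}$. $\square$

### 3.3 Bounding the Error

Fix a plan $\sigma$ that meets the quotas. Let $\sigma_a$ be its restriction to $T_a$, and put $X^*_a=X(\sigma_a)$. Call an edge *open* if $\sigma$ does not dam it. A *$k$-piece* is a maximal set of nodes of equal $k$-level that is connected by open edges. Its *top* is its node closest to the root.

For $j\in J_a$, consider the leaves that $\sigma$ leaves connected to $a$ and that lie within $d_k$-distance $\rho_a(j)$ of $a$. We define three numbers.

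- $G_a(j)$ is $w_k$ times their habitat.
- $P_a(j)$ is $w_k$ times the habitat of those outside $T_a$.
- $\Delta_a(j)$ is $\delta w_k$ times their habitat rounded down to a power of two, or zero if they have no habitat.

Then $P_a\le G_a$ and $\delta G_a/2\le\Delta_a\le\delta G_a$. Both $G_a(j)$ and $\Delta_a(j)$ are constant on each $k$-piece. By (4), the rounded habitats of the balls around $a$ form a scale table. Hence

$$0\le p\le P_a\ \text{ and every } p_j \text{ is a multiple of }\Delta_a(j)\quad\Longrightarrow\quad p\in\Gamma_a. \tag{7}$$

Let $b$ be a child of $a$ with sibling $b'$. For $j\in J_a$, put $A_b(j)=w_kX^*_{b'}(\bar\jmath)$ if both child edges of $a$ are open, and $A_b(j)=0$ otherwise. If the edge $ab$ is open, then

$$P_b(j)=P_a(j)+A_b(j)\qquad\text{for } j\in J_a\cap J_b. \tag{8}$$

On $J_a\setminus J_b$, all profiles at $b$ vanish.

Now let $a$ lie in a $k$-piece with top $a_0$, and let $j\in J_a$.

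- The node $a$ is *$j$-big* if $X_a^*(j)>\eta X^*_{a_0}(j)$, and *$j$-small* otherwise.
- It is *$j$-deep* if its parent is in the same piece and is $j$-small.
- If exactly one child of $a$ is both in the piece and $j$-big, that child is the *$j$-heir* of $a$. A $j$-small node has no $j$-heir.

Let $X_a^{\rm heir}(j)$ be $X^*_b(j)$ for the $j$-heir $b$, or zero if there is none. Put $\Lambda_a(j)=A_a(j)$ if $a$ is $j$-deep, and $\Lambda_a(j)=2\Delta_a(j)$ otherwise. The error charged to $a$ is

$$e(a)=1+\sum_{j\in J_a}\Lambda_a(j)\big(X^*_a(j)-X_a^{\rm heir}(j)\big)+\sum_{\substack{j\in J_a:\ a\text{ is the top}\\ \text{of its $k$-piece}}}\Delta_a(j)X^*_a(j).$$

A pair $(p,\lambda)$ of nonnegative real vectors on $J_a$ is *admissible* at $a$ if:

- $p+\lambda\le P_a$;
- $p_j$ is a multiple of $\Delta_a(j)$, unless $a$ is the top of its $k$-piece;
- $\lambda_j\le A_a(j)$ whenever $a$ is $j$-deep.

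The mixed score mentioned in the introduction is

$$S(\pi;p,\lambda)=W(\pi)+\langle p,X(\pi)\rangle+\langle\lambda,\tilde X(\pi)\rangle .$$

Let $\mathcal L'_a$ be the set of plans in $\mathcal L_a$ with energy at least $H(\sigma_a)$.

**LEMMA 2.** *For every node $a$ and every admissible $(p,\lambda)$, some $\pi\in\mathcal L'_a$ satisfies*

$$S(\pi;p,\lambda)\ge\gamma^2W(\sigma_a)+\langle p+\gamma\lambda,X_a^*\rangle-\sum_{b\in T_a}e(b). \tag{9}$$

**PROOF.** We use induction on the tree. At a leaf, (9) follows from $\tilde X\ge\gamma X$. Let $a$ have children $b_1,b_2$. We abbreviate the subscript $b_q$ to $q$.

*Step 1: putting the price on the grid.* In the coordinates for which $a$ is a top, round $p_j$ down to a multiple of $\Delta_a(j)$. No score increases, and the right side of (9) falls by at most the last sum in $e(a)$.

Next, while $\lambda_j\ge(1+\delta)\Delta_a(j)>0$ for some $j$, subtract $(1+\delta)\Delta_a(j)$ from $\lambda_j$ and add $\Delta_a(j)$ to $p_j$. This preserves admissibility and the vector $p+\gamma\lambda$. It increases no score, since $(1+\delta)\tilde X\ge X$.

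If $\Delta_a(j)=0$, then $P_a(j)=0$ and so $p_j=\lambda_j=0$. We now have $\lambda\le\Lambda_a$, and $p\in\Gamma_a$ by (7). It suffices to prove (9) for this new pair without using the last sum in $e(a)$.

*Step 2: passing prices to the children.* If the edge to $b_q$ is not open, let $p^q=\lambda^q=0$. Otherwise, let $p^q=p$ on $J_a\cap J_q$, let $\lambda^q_j=\lambda_j$ whenever $b_q$ is the $j$-heir, and let all other entries be zero. Write $S_q(\pi)=S(\pi;p^q,\lambda^q)$, and let $\tau_q$ be the right side of (9) for $b_q$ and $(p^q,\lambda^q)$.

Take any vector $g$ on $J_a$ with $0\le g\le A_q$. Restrict it to $J_a\cap J_q$ and extend it by zeros. Then $(p^q,\lambda^q+g)$ is admissible at $b_q$. The first condition follows from (8). The second holds because $\Delta$ is constant on pieces. The third holds because a $j$-deep node is not a $j$-heir. By induction and $\tilde X\le X$,

$$\max_{\pi\in\mathcal L'_q}\ \Big[S_q(\pi)+\langle g,\,X(\pi)-\gamma X^*_q\rangle\Big]\ge\tau_q\qquad\text{for all }0\le g\le A_q. \tag{10}$$

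*Step 3: the cross term.* If one of the two edges is not open, there is no cross term. We then use (10) with $g=0$ to choose $\pi_q\in\mathcal L'_q$ with $S_q(\pi_q)\ge\tau_q$. If both edges are open, we claim that some $\pi_1\in\mathcal L'_1$ and $\pi_2\in\mathcal L'_2$ satisfy

$$S_1(\pi_1)+S_2(\pi_2)+\langle MX(\pi_1),X(\pi_2)\rangle\ge\tau_1+\tau_2+\gamma^2\langle MX_1^*,X_2^*\rangle. \tag{11}$$

By (6), inequality (10) holds for $q=1$ throughout the box $0\le g\le\gamma MX_2^*$. The bracket in (10) is affine in $g$. By the minimax theorem, there is a distribution on $\mathcal L'_1$ under which its expectation is at least $\tau_1$ for every $g$ in the box. Let $\pi_1$ have this distribution, and define, coordinatewise,

$$Y=\mathbb E\,X(\pi_1),\qquad Z=\min(Y,\gamma X_1^*).$$

Choose $g_j=\gamma(MX_2^*)_j$ where $Y_j<\gamma X_1^*(j)$, and $g_j=0$ elsewhere. This gives

$$\mathbb E\,S_1(\pi_1)+\gamma\langle MX_2^*,\,Z-\gamma X_1^*\rangle\ge\tau_1 .$$

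The vector $Z$ is nondecreasing in $i$, and $0\le Z\le X_1^*$. So $0\le MZ\le A_2$ by (6), and (10) provides $\pi_2\in\mathcal L'_2$ with

$$S_2(\pi_2)+\langle MZ,\,X(\pi_2)-\gamma X_2^*\rangle\ge\tau_2 .$$

Add the last two inequalities. By the symmetry of $M$, the terms $\gamma\langle MX_2^*,Z\rangle$ cancel. Moreover, since $MX(\pi_2)\ge0$ and $Z\le Y$,

$$\langle MZ,X(\pi_2)\rangle\le\langle MY,X(\pi_2)\rangle=\mathbb E\,\langle MX(\pi_1),X(\pi_2)\rangle .$$

Thus (11) holds in expectation, and hence for some $\pi_1$.

*Step 4: combining and pruning.* Combine $\pi_1$ and $\pi_2$ into $\pi$, using the decisions of $\sigma$ on the two edges. Then $H(\pi)\ge H(\sigma_a)$, so $\pi$ survives line 3. If $b_q$ is the $j$-heir, then $X_j(\pi)\ge X_j(\pi_q)$, and therefore $\tilde X_j(\pi)\ge\tilde X_j(\pi_q)$. Hence $S(\pi;p,\lambda)$ is at least $S_1(\pi_1)+S_2(\pi_2)$ plus the cross term. By Step 3,

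$$S(\pi;p,\lambda)\ge\gamma^2W(\sigma_a)+\langle p,X_a^*\rangle+\gamma\langle\lambda,X_a^{\rm heir}\rangle-\sum_{b\in T_a\setminus\{a\}}e(b).$$

As $\lambda\le\Lambda_a$, replacing $X_a^{\rm heir}$ by $X^*_a$ costs at most the first sum in $e(a)$.

Finally, $p\in\Gamma_a$. So line 4 marks a plan with the same cell as $\pi$, at least as much energy, and a value of $W+\langle p,X\rangle$ within 1 of that of $\pi$. The cell determines $\langle\lambda,\tilde X\rangle$. The marked plan therefore has score at least $S(\pi;p,\lambda)-1$, and it satisfies (9). $\square$

The next lemma shows that the charged errors do not build up with the depth of the tree.

**LEMMA 3.** *$\sum_a e(a)\le 2n+6\epsilon F_\varphi(\sigma)$.*

**PROOF.** The constant terms contribute at most $2n$. Fix a $k$-piece with top $a_0$ and a coordinate $j=(k,i)\in J_{a_0}$. Put $X=X^*_{a_0}(j)$ and $G=G_{a_0}(j)$. We show that the terms of coordinate $j$ in this piece sum to at most $6\eta GX$. We may assume $X>0$. The term charged to the top in the last sum of $e(a_0)$ is at most $\delta GX$.

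Let $\mathcal S$ be the set of $j$-small nodes of the piece whose parent is $j$-big. Their subtrees are disjoint. Every node of the piece is $j$-big, in $\mathcal S$, or $j$-deep.

A $j$-deep node $b$ contributes $A_b(j)X_b^*(j)$. If nonzero, this is $w_k$ times the weight of the pairs $(u,v)$ with $u$ counted in $X_b^*(j)$ and $v$ counted in $X^*_{b'}(\bar\jmath)$, where $b'$ is the sibling. Different nodes $b$ give different ordered pairs. Each $j$-deep node lies below a node of $\mathcal S$, so together they contribute at most

$$\sum_{a\in\mathcal S}w_kX^*_a(j)X^*_a(\bar\jmath)\le\eta X\cdot w_kX^*_{a_0}(\bar\jmath)\le\eta GX.$$

At the remaining nodes, $\Lambda_a(j)\le2\delta G$. The differences $X_a^*(j)-X_a^{\rm heir}(j)$ sum to at most $X$ over $\mathcal S$. The $j$-big nodes form a tree with fewer than $1/\eta$ leaves. Following heirs splits this tree into at most $2/\eta-1$ paths, and on each path the differences telescope to at most $X$. These nodes therefore contribute at most $2\delta G\cdot(2/\eta)X=4\eta GX$. This proves the bound $6\eta GX$.

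It remains to sum $GX$ over pieces and coordinates. This product is $w_k$ times the weight of a set of ordered pairs $(u,v)$. In each pair, both leaves are connected to $a_0$, the leaf $u$ is in $T_{a_0}$, and $d_k(u,a_0)+d_k(a_0,v)\le R_k$. Each such pair contributes $w_kc_uc_v$ to $F_\varphi(\sigma)$ through the $k$-th cutoff. For fixed $k$ and $u$, there are at most $R+1$ choices of $a_0$, one per level, and at most $R+1$ choices of $i$ for each. Hence the products $GX$ sum to at most $(R+1)^2F_\varphi(\sigma)$. Since $\eta(R+1)^2=\epsilon$, the lemma follows. $\square$

Apply Lemma 2 at the root with $p=\lambda=0$. With Lemma 3, it gives a plan $\pi$ with $H(\pi)\ge H(\sigma)$ and

$$F_\varphi(\pi)\ge(\gamma^2-12\epsilon)F_\varphi(\sigma)-4n.$$

By (2) and (5), $F_f(\pi)\ge(1-O(\epsilon))F_{f_\epsilon}(\sigma)$. If $f$ is $\alpha$-regular, then also $F_{f_\epsilon}\ge(1+\epsilon)^{-\alpha}F_f$. We have proved our main theorem.

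**THEOREM 1.** *Given a tree, possibly with quotas, and any kernel $f$, one can compute in time $(n/\epsilon)^{O(\epsilon^{-2}\log(1/\epsilon))}$, times a polynomial in the input length, a set of plans that meet the quotas and have the following property. For every plan $\sigma$ that meets the quotas, some $\pi$ in the set satisfies*

$$H(\pi)\ge H(\sigma)\qquad\text{and}\qquad F_f(\pi)\ge(1-\epsilon)F_{f_\epsilon}(\sigma).$$

*In particular, for every fixed $\alpha$, the Pareto frontier of energy and $\mathrm{DCI}_f$ has a PTAS for $\alpha$-regular kernels.*

## 4 MIXED INTEGER PROGRAMMING FORMULATION

We now treat $s$ kernels $f_1,\dots,f_s$ as separate objectives, without changing their ranges. Write $F_q=F_{f_q}$. We add guessed constraints to the MIP of [16], in the spirit of [3]. We then round its linear relaxation by random thresholds, as in the Lovász extension [13]. We use the following inequality of Feige [7]: if $Y_1,\dots,Y_m$ are independent, nonnegative, and have means at most $\mu$, then

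$$\Pr\Big[\sum Y_i\le\mu+\sum\mathbb EY_i\Big]\ge1/13.$$

**THEOREM 2.** *Given a tree without quotas and any $s$ kernels, one can compute in time $(n/\epsilon)^{O(s^2\epsilon^{-3}\log(1/\epsilon))}$, times a polynomial in the input length, a set of plans with the following property. For every plan $\sigma$, some $\pi$ in the set satisfies $H(\pi)\ge H(\sigma)$ and*

$$\mathrm{DCI}_{f_q}(\pi)\ge\mathrm{DCI}_{f_q}(\sigma)-100\epsilon\qquad\text{for all }q.$$

**PROOF.** *Clusters.* In this proof, let $\eta=\epsilon^2/(30s)$. Put

$$\omega_q(v)=c_v\sum_uc_uf_q(d(u,v))/F_q(\emptyset),$$

and give $v$ the weight $\sum_q\omega_q(v)$. The total weight is $s$. Working upward, declare a node a *hub* if its weight, together with that of the descendants not separated from it by a hub, exceeds $\eta$. Add the root and all lowest common ancestors of hubs. There are $O(s/\eta)$ hubs. Each component of the remaining nodes has weight at most $\eta$ and is adjacent to at most two hubs.

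A *cluster* is either the set of edges incident to one component, or a single edge between two hubs. There are $m=O(s/\eta)$ clusters. If a cluster has two hubs, the path between them is its *spine*. A *part* is a component or a single hub.

*Buckets.* For each component and each adjacent hub $a$, list the leaves of positive habitat in the component by their distance from $a$. Cut the list greedily into consecutive buckets. Each bucket either is a single leaf or has at most $\epsilon$ times the habitat that precedes it. Two consecutive buckets increase the cumulative habitat by a factor greater than $1+\epsilon$, so there are $O(\epsilon^{-1}\log N)$ buckets.

Suppose that numbers $\xi_u,\xi^*_u\in[0,1]$ satisfy $\sum_{u\in I}c_u\xi_u\ge\sum_{u\in I}c_u(\xi^*_u-\epsilon)$ for every bucket $I$. Then every $g\ge0$ that is nonincreasing along the list satisfies

$$\sum_uc_ug(u)\xi_u\ge\sum_uc_ug(u)(\xi_u^*-2\epsilon). \tag{12}$$

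It suffices to check this when $g$ is the indicator of a prefix. A prefix consists of whole buckets and at most one incomplete bucket, and the latter holds at most an $\epsilon$ fraction of its habitat. This proves (12).

*The linear program.* We enumerate all possibilities for the following data about $\sigma$:

- the set of spines that carry no dam;
- for each bucket, the fraction of its habitat connected to its hub, rounded down to a multiple of $\epsilon$;
- for each $q$, the contribution to $F_q$ of pairs within a common part, rounded down to a multiple of $\epsilon F_q(\emptyset)$.

There are $N^{O(m\epsilon^{-1}\log(1/\epsilon))}$ possibilities. For each, we solve a linear program with variables $y_e,x_{uv}\in[0,1]$ and constraints $x_{uv}\le1-y_e$ for every edge $e$ between $u$ and $v$. We set $y_e=0$ on edges that are not sites and on the guessed spines. The quantities in the last two items are linear in $x$, and we require them to be at least their guessed values. We maximize $\sum h_ey_e$. For the correct guess, $\sigma$ is feasible, so the optimum is at least $H(\sigma)$.

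*Rounding.* For each cluster $C$, draw an independent uniform threshold $t_C\in[0,1]$. Build the dams of $C$ with $y_e>t_C$. The expected energy is the optimum of the linear program. A path from $u$ to $v$ within one cluster is free of dams with probability at least $x_{uv}$.

For two different parts, there are hubs $a,a'$ through which all paths between them leave the first part and enter the second. If a part is itself a hub, we take that hub. Define $\hat F_q(\pi)$ like $F_q(\pi)$, but for such pairs replace $x_{uv}(\pi)$ by

$$x_{ua}(\pi)\,x_{aa'}(\sigma)\,x_{a'v}(\pi).$$

The path from $a$ to $a'$ is a union of spines, so $\hat F_q(\pi)\le F_q(\pi)$ for every outcome. The two random factors are independent. For each ordered pair of parts, apply (12) first to one part and then to the other, with $\xi$ the probabilities of being connected to the hub and $\xi^*$ the corresponding indicators under $\sigma$. This is valid because $f_q$ is nonincreasing. It loses at most $4\epsilon$ times the contribution of these pairs to $F_q(\emptyset)$. Adding the pairs within parts gives

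$$\mathbb E\,\hat F_q(\pi)\ge F_q(\sigma)-5\epsilon F_q(\emptyset).$$

Changing $t_C$ changes $\hat F_q/F_q(\emptyset)$ by at most $2\omega_q(C)$, where $\omega_q(C)\le\eta$ is the $\omega_q$-weight of its component, or zero if it has none. By the Efron–Stein inequality, the variance is at most $2\sum_C\omega_q(C)^2\le2\eta$. By Chebyshev's inequality, except with probability $2s\eta/\epsilon^2=1/15$, we have $\hat F_q(\pi)\ge F_q(\sigma)-6\epsilon F_q(\emptyset)$ for all $q$.

Let $Y_C\ge0$ be the energy of $C$ at threshold 0 minus its energy at threshold $t_C$. Choose a cluster $C_0$ with the largest $\mathbb EY_C$, and reset its threshold to 0. This lowers each $\hat F_q$ by at most $2\eta F_q(\emptyset)$. The resulting energy is at least the optimum of the linear program whenever $\sum_{C\ne C_0}Y_C\le\sum_C\mathbb EY_C$. By Feige's inequality, this has probability at least $1/13>1/15$.

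Some outcome therefore meets all the requirements with error $7\epsilon$. There are at most $(2n)^m$ outcomes for each guess, and we output them all. $\square$

## 5 COMPLEXITY RESULTS

Both lower bounds start from the following *agreement problem*. There are $I$ items, divided into $g$ nonempty groups, each of which is *left* or *right*. There are $m$ tests. Each test $\tau$ involves one left and one right group, and every group is involved in some test. Each item $a$ of the two groups of $\tau$ has a value $y_\tau(a)\in\{1,\dots,I\}$. A *transversal* chooses one item from each group. It passes $\tau$ if the two chosen values are equal.

A binary constraint satisfaction problem (CSP) has this form. Each variable is a left group consisting of its values. Each constraint is a right group consisting of its satisfying pairs, with one test for each of its two variables. A violated constraint forces one of its tests to fail. Call a quantity *moderate* if it is at most a computable function of $m$ times a fixed polynomial in $I$. We use two known results.

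**(A)** Unless FPT $=$ W[1], one cannot decide in moderate time whether some transversal passes every test. This is the W[1]-hardness of Multicolored Clique [8].

**(B)** Under ETH, there is a constant $\epsilon_1>0$ such that one cannot distinguish in moderate time between instances where some transversal passes every test and instances where every transversal fails at least $\epsilon_1m$ tests. This is [9, Theorem 1.2], translated as above. In the CSPs constructed there, the number of constraints is bounded by a function of the parameter.

### 5.1 Which Kernels Admit an FPTAS

The *Hankel rank* of $f$ is the supremum of the ranks of the matrices $(f(t_i+t_j))_{i,j}$, over finite sets of nonnegative rationals $t_i$.

A continuous kernel has finite rank exactly when it is an *exponential polynomial*, that is, a finite linear combination of functions $t^ie^{zt}$ with $z$ complex. This is classical: finite rank means that the translates of $f$ span a finite-dimensional space, on which translation acts as a matrix exponential. Exponential polynomials are entire functions of exponential type. Hence Gaussian, inverse-quadratic and nonconstant power-law kernels have infinite rank. So does a cutoff at a positive distance, which yields nonsingular triangular submatrices of every order.

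**THEOREM 3.** *Fix a kernel $f$ that can be evaluated in polynomial time. If its Hankel rank is finite, the Pareto frontier of energy and $\mathrm{DCI}_f$ has an FPTAS. Otherwise it has none unless* FPT $=$ W[1].

**PROOF.** We use the fact that a symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$.

*Finite rank.* Here the rounding method of [16, 18] suffices. Let the rank be $r$, and choose $t_1,\dots,t_r$ with $B=(f(t_i+t_j))$ nonsingular. Put $\psi(t)=(f(t+t_j))_{j\le r}$. Adding a row for $t$ and a column for $t'$ makes $B$ singular, so $f(t+t')=\psi(t)^\top B^{-1}\psi(t')$.

For a partial plan $\pi$ at $a$, let $F(\pi)$ be the contribution of pairs inside $T_a$. Let $\Psi(\pi)=\sum c_u\psi(d(u,a))$, summed over the leaves of $T_a$ connected to $a$. Once the decisions outside $T_a$ are fixed, the objective equals

$$F(\pi)+2\Psi(\pi)^\top B^{-1}\Psi'+\text{const},\qquad\text{for some }\Psi'\in[0,N]^r.$$

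Let $\kappa$ be the sum of the absolute entries of $B^{-1}$, and let $\xi=1/(3+6\kappa N)$. Run the bottom-up DP, computing $(F,\Psi)$ to within $\xi$ and keeping a candidate of largest energy in each grid cube of side $\xi$. The lists have size $N^{O(r)}$.

Given $\sigma$, visit the nodes in postorder, each time replacing the current partial plan by the one kept in its cube. Each replacement loses no energy and at most 1 in connectivity. By (2), the total loss is at most $\epsilon F_f(\sigma)$.

*Infinite rank.* We reduce from (A). Choose $t_1,\dots,t_r$, with $r\ge m+2$, such that $B=(f(t_i+t_j))$ is nonsingular. The all-ones vector has $\mathbf 1^\top B\mathbf 1>0$, so it extends to a $B$-orthogonal basis. After scaling, we obtain $z_0,\dots,z_m$ that are $B$-orthogonal to each other and to $\mathbf 1$, with $z_i^\top Bz_i=s_i\in\{\pm1\}$.

This can be done effectively. Exhaustive search finds the $t_i$ and a rational basis, beginning with $\mathbf 1$, on which Gram–Schmidt has no zero pivot, because nonzero determinants can be certified from approximate values of $f$. The search depends only on $m$.

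Give an item $a$ of the $i$-th group the energy $h_a=(g+1)^{g+1}+(g+1)^i$. Write $h(S)=\sum_{a\in S}h_a$, and let $h^*$ be the common value of $h$ on transversals. If $h(S)\le h^*$, then $|S|\le g$. By uniqueness of digits in base $g+1$, equality holds only for transversals.

Let $C=g^2mI^2+1$. With $\tau$ ranging over the tests of the group of $a$, put

$$b_a=Ch_a-\tfrac12\sum_\tau y_\tau(a)^2,\qquad \Theta=10g\max_a|b_a|,$$

$$v_a=\mu\mathbf 1+\frac{b_a}{\Theta}z_0+\sum_\tau s_{a,\tau}\,y_\tau(a)\,z_\tau,\qquad v_0=\mu\mathbf 1+s_0\Theta z_0 .$$

Here $s_{a,\tau}=1$ for left items and $s_{a,\tau}=s_\tau$ for right items. The number $\mu$ is moderate and large enough to make all entries positive.

The tree has one node for each item, joined to the root by a site of length zero and energy $h_a$. This node has $r$ leaves at distances $t_1,\dots,t_r$, whose habitats are the entries of $v_a$. One further branch, with no site, carries $v_0$ in the same way.

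Let $S$ be the set of undammed items. Pairs within a branch contribute a constant. Two undammed branches with vectors $v,v'$ contribute $2v^\top Bv'$. So, whenever $h(S)\le h^*$,

$$\tfrac12F_f=\text{const}+\binom{|S|+1}{2}\mu^2\,\mathbf 1^\top B\mathbf 1+C\,h(S)+D(S)+E(S).$$

The term $E(S)$ collects the products $s_0b_ab_{a'}/\Theta^2$, and $|E(S)|\le1/100$. The term $D(S)$ collects the remaining terms in the values $y_\tau$, and $|D(S)|\le C-1$. For a transversal, $D(S)$ is $-\frac12$ times the sum, over all tests, of the squared difference between the two chosen values.

Consequently, among sets with $h(S)\le h^*$, a transversal that passes all tests exceeds every set not of this kind by more than $1/2$ in $F_f$. All numbers are moderate, so the habitats can be replaced by nearby rationals while keeping a gap of $1/4$. The energy of a plan is the integer $\sum_a h_a-h(S)$. With a moderate value of $1/\epsilon$, an FPTAS loses less than 1 in energy and less than $1/4$ in connectivity. Its output then contains a passing transversal whenever one exists, contrary to (A). $\square$

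### 5.2 The Loss in Range under Quotas

**THEOREM 4.** *Assume ETH, and let $f(t)=\mathbf 1[t\le r]$ with $r>0$. For some constant $\epsilon_0>0$, no polynomial-time algorithm maximizes $F_f$ within a factor $1-\epsilon_0$ over the plans that meet given quotas. Hence $f_\epsilon$ cannot be replaced by $f$ in Theorem 1.*

**PROOF.** We reduce from (B), repeating the tests so that $m\ge3/\epsilon_1$. Replace each test by two *comparisons* of the form "left value $\le$ right value", one with the values $y_\tau$ and one with the values $I+1-y_\tau$. A test passes exactly when both comparisons hold. Number the comparisons $j=1,\dots,2m$, with values $y_j$. Put $U=4m^2$ and $\Omega=(2mI^2U^{2m})^2$. By scaling, we may take $r=3(2m+1)I$.

Join one node for each group to the root. Join one node for each item to its group's node, by a site of energy 1. All these edges have length zero. The quota of each group requires at least all but one of its dams. Removing a dam never lowers $F_f$, so some optimal plan leaves exactly a transversal undammed.

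For each comparison $j$, attach leaves of unit habitat, each by its own edge, to the items of its two groups:

- a left item $a$ gets $IU^j$ *near* leaves, at distance $jI+y_j(a)$;
- a right item $a'$ gets $\Omega/(IU^j)$ *far* leaves, at distance $r-jI-y_j(a')$.

The tree has moderate size. There are at most $\sqrt\Omega$ near leaves, so pairs of near leaves contribute at most $\Omega$. Distinct far leaves are more than $r$ apart, and their diagonal terms contribute at most $\Omega$.

A near leaf of comparison $j$ and a far leaf of comparison $j'$ are within distance $r$ exactly when $j<j'$, or when $j=j'$ and the comparison holds. For a transversal, the pairs with $j<j'$ contribute at most $2m^2\cdot2\Omega/U=\Omega$. Each comparison that holds contributes $2\Omega$.

In the first case of (B), the optimum is therefore at least $4m\Omega$. In the second case, it is at most

$$2\Omega(2m-\epsilon_1m)+3\Omega\le4m\Omega\,(1-\epsilon_1/4).$$

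Any $\epsilon_0<\epsilon_1/4$ proves the theorem. $\square$

## 6 CONCLUSION

We have studied dam placement on trees when connectivity reflects how far fish travel. Unless FPT $=$ W[1], the fully polynomial guarantee known for $\mathrm{DCI}_P$ extends to the kernels of finite Hankel rank and to no others. Every nonincreasing kernel can nevertheless be handled in polynomial time for fixed accuracy, at the cost of either a slightly shortened range or a small additive error. Regular heavy-tailed kernels need neither concession.

Two questions remain open. We do not know whether a sharp cutoff admits a multiplicative PTAS with no loss in range when there are no quotas. We also do not know whether Theorem 1 extends to partially passable dams, since our analysis uses the fact that habitat passes through an undammed edge without being reduced and does not pass through a dam at all.
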